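\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,cite,microtype}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\en}{\mathrm{en}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Energy-optimal versus linear-quadratic control]{Energy-optimal versus linear-quadratic control of damped structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A structure can be damped actively by minimizing its integrated Hamiltonian plus either a quadratic control penalty or the supplied energy. In a case study of Schaller et al., the second cost withdrew more energy than the first, whose yield was monotone in the penalty. We determine how far these observations extend in the limit of long horizons and small initial states. The energy-optimal controller is never worse than the regulator with vanishing penalty, and this is the only nontrivial constraint. Every continuous tuning curve and every energy-optimal yield compatible with it and with the trivial constraints are approximated by a shear building with one actuator, stiffness-proportional damping and arbitrarily small damping ratios. In particular, both controllers can supply net energy. For Rayleigh damping with $N\geq2$ degrees of freedom and damping ratios at most $\zeta\leq1/2$, the worst-case net supply per unit of initial energy has the exact order $\min\{N\zeta,(N\zeta)^2\}$. If $N\zeta\geq1$, it equals $4N\zeta(1+O(\zeta))-1$.
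\end{abstract}

\maketitle

\section{Introduction}

When a building is brought to rest by actuators, its vibration energy is either withdrawn through them or dissipated in the material. The withdrawn part can in principle be stored and reused. It is therefore a natural criterion for comparing controllers, and a port-Hamiltonian model expresses it as the integral of $-u^\top y$, where $u$ contains the actuator forces and $y$ the collocated velocities.

Schaller, Zeller, B\"ohm, Sawodny, Tar\'in and Worthmann~\cite{SchaZell23} proposed to replace the penalty $\mu|u|^2$ of linear-quadratic control by the supplied power $u^\top y$. They proved turnpike properties for both costs and compared them on a Rayleigh-damped building. With the Hamiltonian as state cost, the regulators with $\mu=10^{-6}$ and $\mu=10^{-8}$ withdrew about $19\%$ and $59\%$ of the initial energy. The energy-optimal controller, which has no parameter, withdrew $65\%$. The yield of the regulator was observed to be monotone in $\mu$, a property that was lost when only the top storey was penalized. These findings concern one building. They raise the questions of how large the advantage can be, whether it can be reversed, and whether either controller has to withdraw any energy at all.

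The theory of minimal energy supply treats turnpikes~\cite{SchaPhil21} and singular arcs~\cite{FaulKirch23}, and limits on the conversion of energy between two ports are derived in~\cite{PanWort26}. For regulators of undamped systems, decay rates are estimated in~\cite{EsteYaku12} and turnpike rates in~\cite{ZuyeTrel26}, the latter through a spectral analysis of weakly actuated oscillators. Peaking under cheap control is a classical subject~\cite{FranGlov78}. Closest to our worst-case point of view is~\cite{PEP26}, where semidefinite programs show that a finite-horizon regulator can amplify the state of a contractive plant and that a larger state weight can increase the cumulative state energy. We are not aware of earlier worst-case results on the net energy that these two controllers exchange with a structure.

We obtain two results. Both concern the Hamiltonian as state cost and the limit of long horizons and small initial states. Let $\eta(\mu)$ and $\eta_\en$ be the fractions of the initial energy withdrawn by the regulator and by the energy-optimal controller. Then $\eta$ is continuous on $[0,\infty]$, and
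\begin{equation}\label{eq:constraints}
\eta\leq1,\qquad \eta(\infty)=0,\qquad \eta(0)\leq\eta_\en\leq1.
\end{equation}
First, we show that every pair $(\eta,\eta_\en)$ with these properties is a uniform limit of pairs belonging to shear buildings with one actuator and stiffness-proportional damping (Theorem~\ref{thm:universal}). The damping ratios can be kept below any given bound. Thus the comparison of $65\%$ with $59\%$ can become one of $99\%$ with at most $1\%$ for every $\mu$. It can also happen that a tuned regulator withdraws $99\%$ while the energy-optimal controller supplies a hundred times the initial energy.

Second, we determine how negative the withdrawn fraction can be (Theorem~\ref{thm:sharp}). For Rayleigh damping with $N\geq2$ degrees of freedom, damping ratios at most $\zeta\leq1/2$ and arbitrary actuators, the worst case for either controller is of the exact order $-\min\{N\zeta,(N\zeta)^2\}$. For $N\zeta\geq1$ it equals $1-4N\zeta(1+O(\zeta))$. Light damping alone thus protects against a substantial net supply only as long as $N$ is small compared with $1/\zeta$.

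Section~\ref{sec:prelim} introduces the model and the two optimal control problems (OCPs). Section~\ref{sec:bounds} contains the upper bounds on the supplied energy. In Section~\ref{sec:examples} we construct the buildings that prove both main results, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$, and $\hat f$ for the Laplace transform of $f$.

\subsection{Port-Hamiltonian structures in modal form}
As in~\cite{SchaZell23}, a structure is a system
\[
M\ddot q+D\dot q+Kq=F_{\mathrm u}u,\qquad y=F_{\mathrm u}^\top\dot q,
\]
with symmetric positive definite $M,D,K\in\R^{N\times N}$, input $u(t)\in\R^m$ and Hamiltonian $H=\frac12(\dot q^\top M\dot q+q^\top Kq)$. We always assume \emph{modal damping}, that is, one congruence transforms $M$, $D$, $K$ into $I$, $\diag(d_j)$, $\diag(\omega_j^2)$. The main case is \emph{Rayleigh damping} $D=\alpha_1M+\alpha_2K$ with $\alpha_1,\alpha_2\geq0$, where $d_j=\alpha_1+\alpha_2\omega_j^2$. Let $v_j$ be the velocity of mode $j$ and $z_j$ its displacement multiplied by $\omega_j$. Then
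\begin{equation}\label{eq:modal}
\dot v_j=-d_jv_j-\omega_jz_j+b_j^\top u,\qquad \dot z_j=\omega_jv_j,\qquad y=\sum_jb_jv_j
\end{equation}
with $b_j\in\R^m$. For $x=(v,z)$ we abbreviate this port-Hamiltonian system by $\dot x=Ax+Bu$, $y=B^\top x$. The matrix $A$ is Hurwitz and $H(x)=\frac12|x|^2$. For $u\in L^2$ and $x(0)=x^0$, the energy balance reads
\begin{equation}\label{eq:balance}
-\langle u,y\rangle=H(x^0)-\calD(x),\qquad \calD(x):=\sum_jd_j\|v_j\|^2 .
\end{equation}
Here $\calD(x)$ is the dissipated energy.

The \emph{damping ratios} are $\zeta_j=d_j/(2\omega_j)$. Suppose that $\zeta_j\leq\zeta<1$ for all $j$. Then $p_j(s)=s^2+d_js+\omega_j^2$ has two non-real roots $\lambda$, with $|\lambda|=\omega_j$ and $\Re\lambda=-d_j/2$. Sums over $\lambda$ run over all $2N$ roots, and within such a sum $j$ denotes the mode of $\lambda$. A unit eigenvector $e_\lambda$ of $A$ is given by $(v_j,z_j)=(\lambda/\omega_j,1)/\sqrt2$, all other entries being zero. Since $|e_\lambda^\top e_\lambda|=\zeta_j$,
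\begin{equation}\label{eq:riesz}
(1-\zeta)\sum_\lambda|a_\lambda|^2\leq\Big|\sum_\lambda a_\lambda e_\lambda\Big|^2\leq(1+\zeta)\sum_\lambda|a_\lambda|^2 .
\end{equation}

A \emph{shear building} is a chain of masses in which each mass is joined by a spring to the one below, and the first mass to the ground. An actuator in the ground storey corresponds to $F_{\mathrm u}=e_1$, the first unit vector. The following construction is classical, see~\cite{Glad04}.

\begin{lemma}\label{lem:shear}
Every Rayleigh-damped system~\eqref{eq:modal} with $m=1$, distinct $\omega_j$ and nonzero $b_j$ is the modal form of a Rayleigh-damped shear building with an actuator in the ground storey.
\end{lemma}

\begin{proof}
Let $b=(b_j)_j$. The Lanczos process yields an orthogonal $U$ with $Ue_1=b/|b|$ such that $J=U^\top\diag(\omega_j^2)U$ is tridiagonal with negative entries next to the diagonal. As $J$ is positive definite, all entries of $J^{-1}$ are positive. Let $\psi$ be the multiple of $J^{-1}e_1$ with $\psi_1=1/|b|$, and set $M=\diag(\psi_i^2)$ and $K=M^{1/2}JM^{1/2}$. The first row sum of $K$ is positive and the others vanish, so $K$ is the stiffness matrix of a shear building. The coordinates $UM^{1/2}q$ give~\eqref{eq:modal}.
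\end{proof}

\subsection{Two optimal control problems and their efficiencies}
Let $\U\subset\R^m$ be compact and convex with $0\in\operatorname{int}\U$. When the full Hamiltonian is penalized, the OCPs of~\cite{SchaZell23} are
\begin{align}
&\min_{u\in L^1(0,T;\U)}\int_0^T|x|^2+\mu|u|^2\dd t,\tag{LQ}\label{eq:LQ}\\
&\min_{u\in L^1(0,T;\U)}\int_0^T|x|^2+u^\top y\dd t,\tag{EN}\label{eq:EN}
\end{align}
subject to~\eqref{eq:modal} and an initial condition. The \emph{efficiency} of a solution is the withdrawn energy $-\int_0^Tu^\top y\dd t$ divided by $H(x(0))$.

We compare the efficiencies in a limit in which $T$ and $\U$ no longer appear. Fix $x^0\neq0$. Let $\calM$ be the closure in $L^2(0,\infty)$ of the affine space of all state trajectories with $x(0)=x^0$ and $u\in L^2$. For $0<\mu<\infty$, let $x_\mu$ be the state that minimizes $\|x\|^2+\mu\|u\|^2$ over $u\in L^2$. For $\mu=0$ let $x_\mu$ minimize $\|x\|^2$ on $\calM$, and for $\mu=\infty$ let it be the free motion. Finally, let $x_\en$ minimize $\|x\|^2+\calD(x)$ on $\calM$. We set
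\[
\eta(\mu):=1-\frac{\calD(x_\mu)}{H(x^0)},\qquad \eta_\en:=1-\frac{\calD(x_\en)}{H(x^0)},
\]
and call $\eta$ the \emph{tuning curve}. Clearly $\eta\leq1$, $\eta_\en\leq1$ and $\eta(\infty)=0$.

\begin{proposition}\label{prop:limit}
The tuning curve is continuous on $[0,\infty]$. For the initial value $ax^0$, as $a\to0$ and $T\to\infty$, the efficiency of~\eqref{eq:LQ} tends to $\eta(\mu)$ uniformly in $\mu\in(0,\infty)$, and that of~\eqref{eq:EN} tends to $\eta_\en$.
\end{proposition}

\begin{proof}
Divide an optimal pair $(x,u)$ by $a$ and continue it with $u=0$ beyond $T$. By~\eqref{eq:balance}, its efficiency is $1-\calD(x)/H(x^0)$.

We first show that $x(T)\to0$, by an argument from predictive control~\cite{ReblAllg12}. For~\eqref{eq:LQ}, let $\phi(t)$ be the cost incurred on $[t,T]$ and put $c=0$. For~\eqref{eq:EN}, let $\phi(t)$ be this cost plus $H(x(t))$ and put $c=\frac12$. In both cases $\dot\phi\leq-|x|^2$. Switching the control off at time $t$ cannot lower the cost, so $\phi(t)\leq(T-t+c)|x(t)|^2$. Hence $\phi(t)/(T-t+c)$ is nonincreasing, and $t\to T$ gives $|x(T)|^2\leq\phi(0)/T$. Comparison with $u=0$ bounds $\phi(0)$ independently of $a$, $T$ and $\mu$. Therefore $\int_T^\infty|x|^2\dd t=O(1/T)$.

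Now take sequences $a_k\to0$, $T_k\to\infty$ and $\mu_k\to\mu\in[0,\infty]$, with rescaled optimal pairs $(x^k,u^k)$ of~\eqref{eq:LQ}. If $\mu=\infty$, then $\|u^k\|\to0$. If $\mu<\infty$, note that bounded controls of compact support are dense in $L^2$ and that each of them is admissible for large $k$. Thus $(x^k,u^k)$ is a minimizing sequence for $\|x\|^2+\mu\|u\|^2$. In either case $x^k\to x_\mu$ in $L^2$, in the second by the parallelogram law. So the efficiencies tend to $\eta(\mu)$ along all such sequences. This implies that $\eta$ is continuous and, as $[0,\infty]$ is compact, that the convergence is uniform. In the same way, the rescaled optimal states of~\eqref{eq:EN} form a minimizing sequence for $\|x\|^2+\calD(x)$ and converge to $x_\en$.
\end{proof}

We shall often \emph{rescale time}, that is, replace $(A,B)$ by $(\Omega A,\Omega B)$ with $\Omega>0$. This turns $(x(t),u(t))$ into $(x(\Omega t),u(\Omega t))$. It divides $\|x\|^2$ and $\|u\|^2$ by $\Omega$ and preserves $\calD$. Hence it changes neither the tuning curve nor the damping ratios. The Rayleigh coefficients become $\Omega\alpha_1$ and $\alpha_2/\Omega$.

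\section{Supplied energy in optimal control of structures}\label{sec:bounds}

In this section all damping ratios are at most $\zeta<1$. The number and placement of the actuators are arbitrary.

\subsection{Quadratic control penalization}
Let $0<\mu<\infty$. We recall some facts from Riccati theory~\cite{AndeMoor90}. There is a positive definite matrix $P$ with
\begin{equation}\label{eq:riccati}
A^\top P+PA+I=L^\top L,\qquad L=\mu^{-1/2}B^\top P.
\end{equation}
With $V(\xi)=\xi^\top P\xi$, every trajectory with $u\in L^2$ satisfies
\begin{equation}\label{eq:squares}
\|x\|^2+\mu\|u\|^2=V(x(0))+\|\sqrt\mu\,u+Lx\|^2 .
\end{equation}
The optimal control is thus given by $\sqrt\mu\,u=-Lx$. Put $G(s)=(sI-A)^{-1}B$ and $g(s)=\sqrt\mu\,I+LG(s)$. Neither $g$ nor $g^{-1}$ has a pole in the closed right half-plane, and Kalman's identity
\begin{equation}\label{eq:kalman}
g^*g=\mu I+G^*G
\end{equation}
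holds on the imaginary axis.

We express the efficiency through the feedback signal of the \emph{free} motion. Write $x^0=\sum_\lambda a_\lambda e_\lambda$ and define
\[
w(t):=Le^{At}x^0=\sum_\lambda w_\lambda e^{\lambda t},\qquad w_\lambda:=a_\lambda Le_\lambda,\qquad y_\lambda:=a_\lambda B^\top e_\lambda .
\]

\begin{proposition}\label{prop:formula}
Let $u$ be the optimal control, let $\tilde x$ be the response to $u$ from rest, and put $\kappa_\lambda=2d_j\lambda/(2\lambda+d_j)$. Then $\hat u=-g^{-1}\hat w$ and $y_\lambda=\kappa_\lambda\,g(-\lambda)^\top w_\lambda$. Moreover,
\begin{equation}\label{eq:formula}
\eta(\mu)H(x^0)=\ell-\calD(\tilde x),\qquad
\ell:=-\sum_\lambda y_\lambda^\top\hat u(-\lambda)=\sum_\lambda\kappa_\lambda w_\lambda^\top\hat w(-\lambda).
\end{equation}
\end{proposition}

\begin{proof}
The first claim is the Laplace transform of $\sqrt\mu\,u=-w-L\tilde x$. Applying~\eqref{eq:riccati} to $e_\lambda$ gives $Pe_\lambda=(-\lambda I-A^\top)^{-1}(I-L^\top L)e_\lambda$. After multiplication by $B^\top$ this becomes $g(-\lambda)^\top Le_\lambda=G(-\lambda)^\top e_\lambda$. The block of $G(s)$ belonging to mode $j$ is $(s,\omega_j)^\top b_j^\top/p_j(s)$. Since $p_j(-\lambda)=-2d_j\lambda$ and $\omega_j^2-\lambda^2=-\lambda(2\lambda+d_j)$, we obtain
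\[
G(-\lambda)^\top e_\lambda=\frac{b_j}{\sqrt2\,\omega_j}\cdot\frac{2\lambda+d_j}{2d_j}=\frac{B^\top e_\lambda}{\kappa_\lambda},
\]
which is the second claim. Finally, $y=\sum_\lambda y_\lambda e^{\lambda t}+B^\top\tilde x$, and $\langle u,B^\top\tilde x\rangle=\calD(\tilde x)$ by~\eqref{eq:balance}. Together with the first two claims this gives~\eqref{eq:formula}.
\end{proof}

For the rest of this subsection the damping is of Rayleigh type. Let $\calE$ be the span of the functions $e^{\lambda t}$, and set
\[
\calN(f):=\alpha_1\|f\|^2+\alpha_2\|\dot f\|^2,\qquad \zeta_*:=\sqrt{\alpha_1\alpha_2}\leq\zeta .
\]
The size of the structure enters through the next estimate. It uses that all eigenvalues lie on one circle.

\begin{lemma}\label{lem:point}
Let $\zeta_*=\tanh\vartheta>0$ and $N_*=\tanh(2N\vartheta)/\tanh\vartheta$. Every function $f$ with components in $\calE$ satisfies $|f(0)|^2\leq N_*\,\calN(f)$. Further,
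\begin{equation}\label{eq:Nstar}
N_*\leq\frac1{\zeta_*}\qquad\text{and}\qquad\frac1{N_*^2}\geq\frac1{4N^2}+\frac5{12}\zeta_*^2 .
\end{equation}
In particular, $N_*\leq2N$.
\end{lemma}

\begin{proof}
Let $\Theta(s)$ be the product of the factors $(s+\bar\lambda)/(s-\lambda)$ over the distinct eigenvalues. The reproducing kernel of the model space of $\Theta$, see~\cite{Niko86}, gives
\[
2s\,|\hat h(s)|^2\leq\big(1-|\Theta(s)|^2\big)\|h\|^2\qquad(h\in\calE,\ s>0).
\]
We apply this componentwise with $s=\sqrt{\alpha_1/\alpha_2}$ and $h=sf-\dot f$. Then $\hat h(s)=f(0)$ and $\|h\|^2=\calN(f)/\alpha_2+s|f(0)|^2$. As $s^2+\omega_j^2=d_j/\alpha_2$ and $s\alpha_2=\zeta_*$, every factor of $\Theta(s)$ has the squared modulus
\[
\frac{s^2-sd_j+\omega_j^2}{s^2+sd_j+\omega_j^2}=\frac{1-\zeta_*}{1+\zeta_*}=e^{-2\vartheta}.
\]
Hence $|\Theta(s)|^2\geq e^{-4N\vartheta}$, and solving for $|f(0)|^2$ proves the first claim.

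The first bound in~\eqref{eq:Nstar} is clear. For the second we use $\frac23\leq\coth^2t-t^{-2}\leq1$. This is equivalent to $(1-t^2/3)\sinh^2t\leq t^2\leq\sinh^2t$ and follows by comparing Taylor coefficients. We obtain
\[
\frac1{N_*^2}\geq\zeta_*^2\Big(\frac1{4N^2\vartheta^2}+\frac23\Big)\geq\zeta_*^2\Big(\frac{\zeta_*^{-2}-1}{4N^2}+\frac23\Big)\geq\frac1{4N^2}+\frac5{12}\zeta_*^2.\qedhere
\]
\end{proof}

In the following two proofs we assume $0<\mu<\infty$ and $\alpha_1,\alpha_2>0$. The remaining cases follow by passing to the limit, since $\eta$ is continuous in $\mu$ and, for fixed $\mu\in(0,\infty)$, in the system matrices.

\begin{thm}\label{thm:large}
For Rayleigh damping with damping ratios at most $\zeta<1$ and all $\mu\in[0,\infty]$,
\[
1-\eta(\mu)\leq\frac{1+\zeta}{(1-\zeta)^2}\,\max\{2\sqrt3,\,4N\zeta\}.
\]
If $\alpha_1\alpha_2>0$, the maximum may be replaced by $1+2\zeta/\sqrt{\alpha_1\alpha_2}$.
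\end{thm}

\begin{proof}
Rescale time such that the largest of the numbers $\omega_j$ and $\sqrt{\alpha_1/\alpha_2}$ equals one. Then $\omega_j\leq1$, $\alpha_1\leq\alpha_2$ and $\alpha_1+\alpha_2\leq2\zeta$.

We pass the optimal pair $(x,u)$ through a low-pass filter. With $\xi=(I+A)^{-1}x^0$, define
\[
\dot{\check x}+\check x=x,\quad\check x(0)=\xi,\qquad\dot{\check u}+\check u=u,\quad\check u(0)=0.
\]
The functions $\dot{\check x}-A\check x-B\check u$ and $\sqrt\mu\,\check u+L\check x$ both solve $\dot h+h=0$, with initial values $0$ and $L\xi$. Thus $(\check x,\check u)$ and its derivative are trajectories, starting at $\xi$ and $A\xi$, and~\eqref{eq:squares} yields
\[
\|\check x\|^2\leq V(\xi)+\tfrac12|L\xi|^2,\qquad\|\dot{\check x}\|^2\leq V(A\xi)+\tfrac12|L\xi|^2 .
\]
We have $\|v_j\|^2=\|\check v_j\|^2+\|\dot{\check v}_j\|^2-\check v_j(0)^2$ and $\omega_j\check v_j=\dot{\check z}_j$. With $\beta=\alpha_1+\alpha_2/2$ it follows that
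\begin{align*}
\calD(x)&\leq\alpha_1\|\check v\|^2+\alpha_2\|\dot{\check z}\|^2+(\alpha_1+\alpha_2)\|\dot{\check v}\|^2\\
&\leq\alpha_1V(\xi)+(\alpha_1+\alpha_2)V(A\xi)+\beta|L\xi|^2 .
\end{align*}
Let $f(t)=e^{At}\xi$. By~\eqref{eq:squares} with $u=0$, we have $V(A\xi)\leq\|\dot f\|^2$ and
\[
0\leq\alpha_1V(\xi)+\alpha_2V(A\xi)=\calN(f)-\calN(Lf).
\]
Lemma~\ref{lem:point} gives $|L\xi|^2\leq N_*\calN(Lf)$. Therefore
\[
\calD(x)\leq\max\{1,\beta N_*\}\big(\calN(f)+\alpha_1\|\dot f\|^2\big).
\]
The coefficients of $\xi$ in the eigenbasis are $a_\lambda/(1+\lambda)$, and $|1+\lambda|^2=1-d_j+\omega_j^2\geq(1-\zeta)(1+\omega_j^2)$. Using~\eqref{eq:riesz} twice and $\alpha_1\leq d_j$, we find
\[
\calN(f)+\alpha_1\|\dot f\|^2\leq(1+\zeta)\sum_\lambda\frac{(1+\omega_j^2)|a_\lambda|^2}{|1+\lambda|^2}\leq\frac{1+\zeta}{(1-\zeta)^2}\,2H(x^0).
\]
It remains to bound $\beta N_*$. Since $\alpha_1\leq\zeta_*$,
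\[
\beta^2=\tfrac14(\alpha_1+\alpha_2)^2+\tfrac34\alpha_1^2+\tfrac12\alpha_1\alpha_2\leq\zeta^2+\tfrac54\zeta_*^2 .
\]
Hence~\eqref{eq:Nstar} gives $\beta^2N_*^2\leq\max\{4N^2\zeta^2,3\}$, which proves the first claim. The second follows from $\beta\leq\zeta+\zeta_*/2$ and $N_*\leq1/\zeta_*$.
\end{proof}

For small $N\zeta$ this bound still allows a net supply comparable to the initial energy. The next result excludes this. Its proof rests on a cancellation between the two terms of~\eqref{eq:formula}.

\begin{thm}\label{thm:small}
There is an absolute constant $C$ such that, for Rayleigh damping with damping ratios at most $\zeta$ and $N\zeta<1/20$, we have $\eta(\mu)\geq-C(N\zeta)^2$ for all $\mu\in[0,\infty]$.
\end{thm}

\begin{proof}
Rescale time such that $\max_j\omega_j=\frac12$. Then $\alpha_2\leq4\zeta$ and $\alpha_1\leq2\zeta\min_j\omega_j$. In this proof, $\check x=(\check v,\check z)$ and $\check w$ denote the functions obtained from $\tilde x=(\tilde v,\tilde z)$ and $w$ by the filter $1/(1+s)$ with zero initial value. Put
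\[
E_j:=\alpha_1\|\tilde z_j\|^2+\tfrac34\alpha_2\|\dot{\check v}_j\|^2,\qquad E:=\sum_jE_j .
\]

\emph{Step 1: an upper bound for $\calD(\tilde x)$.} We have $\omega_j^2\|\tilde v_j\|^2\leq\|\dot{\check z}_j\|^2+\frac14\|\dot{\check v}_j\|^2$. The transform of $\tilde x$ is $G\hat u$, and $|G\hat u|\leq|\hat w|$ on the imaginary axis by~\eqref{eq:kalman}. Hence
\[
\calD(\tilde x)+E\leq\alpha_1\|\tilde x\|^2+\alpha_2\|\dot{\check x}\|^2\leq\alpha_1\|w\|^2+\alpha_2\|\dot{\check w}\|^2 .
\]
Since $\|\dot w\|^2=\|\dot{\check w}\|^2+\|\ddot{\check w}\|^2-|w(0)|^2$, Lemma~\ref{lem:point} yields
\begin{equation}\label{eq:step1}
\calD(\tilde x)+E\leq\calN(w)+\alpha_2|w(0)|^2\leq(1+8N\zeta)\,\calN(w).
\end{equation}

\emph{Step 2: a lower bound for $\ell$.} Let $\partial$ be differentiation on $\calE\subset L^2$, and let $Z$ be $\partial$ or $\partial^{-1}$. Then $Z+Z^*$ is negative semidefinite. In a Schur basis, $Z$ and $Z+Z^*$ have the same strictly upper triangular part. Its Frobenius norm is therefore at most $-\operatorname{tr}(Z+Z^*)$, which is at most $4N\zeta$ times the spectral radius of $Z$. Consequently $\|\partial\|\leq1$ and $\|\partial^{-1}\|\leq2/\min_j\omega_j$. The operator $Y=\frac12(\alpha_1\partial^{-1}+\alpha_2\partial)$ thus has norm at most $4\zeta\leq\frac15$. As these operators commute with $\partial$, the same bounds hold in the norm $\calN^{1/2}$. In this norm, $k=(I+Y)^{-1}w$ satisfies
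\[
\calN(k-w)^{1/2}\leq5\zeta\,\calN(w)^{1/2},\qquad\calN(\dot k)^{1/2}\leq\tfrac54\calN(w)^{1/2}.
\]
From $p_j(\lambda)=0$ we get $\alpha_1-\alpha_2\lambda^2=d_j(1+\alpha_2\lambda)$, and therefore
\[
\kappa_\lambda=\frac{\alpha_1-\alpha_2\lambda^2}{1+\frac12(\alpha_1/\lambda+\alpha_2\lambda)} .
\]
So~\eqref{eq:formula} and an integration by parts give
\[
\ell=\langle w,\alpha_1k-\alpha_2\ddot k\rangle=\alpha_1\langle w,k\rangle+\alpha_2\langle\dot w,\dot k\rangle+\alpha_2w(0)^\top\dot k(0).
\]
By Lemma~\ref{lem:point}, the last term has modulus at most $10N\zeta\,\calN(w)$. We conclude that
\begin{equation}\label{eq:step2}
\ell\geq(1-15N\zeta)\,\calN(w)\geq\tfrac14\calN(w).
\end{equation}

\emph{Step 3: a lower bound for $E$.} Let $t_\lambda=|b_j^\top\hat u(-\lambda)|/(2d_j)$. At the point $-\lambda$, the transform of $\tilde z_j$ has modulus $t_\lambda$, and that of $\dot{\check v}_j$ has modulus $\omega_jt_\lambda/|1-\lambda|\geq\frac23\omega_jt_\lambda$. Every $h\in L^2$ satisfies $d_j|\hat h(-\lambda)|^2\leq\|h\|^2$, so $E_j\geq\frac13d_j^2t_\lambda^2$. The first expression for $\ell$ in~\eqref{eq:formula} and~\eqref{eq:riesz} now give
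\[
\ell^2\leq\Big(\sum_\lambda\sqrt2\,|a_\lambda|\,d_jt_\lambda\Big)^2\leq12E\sum_\lambda|a_\lambda|^2\leq26\,E\,H(x^0).
\]
Combining this with~\eqref{eq:formula}, \eqref{eq:step1} and~\eqref{eq:step2}, we arrive at
\[
\eta(\mu)H(x^0)\geq E-23N\zeta\,\calN(w)\geq\frac{\ell^2}{26H(x^0)}-92N\zeta\,\ell .
\]
Minimizing the right-hand side over $\ell$ proves the claim.
\end{proof}

\subsection{Penalization of the supplied energy}
The two terms in the cost of~\eqref{eq:EN} have different physical units. Their relative weight is therefore set by the time scale of the structure. The next result identifies the effect of this weight. Let
\[
\eta_{\max}:=1-\inf_{x\in\calM}\calD(x)/H(x^0)
\]
be the supremum of the efficiencies of all controls.

\begin{proposition}\label{prop:en}
We have $\eta(0)\leq\eta_\en\leq\eta_{\max}$. In particular, the bounds of Theorems~\ref{thm:large} and~\ref{thm:small} also hold for $\eta_\en$. If time is rescaled by $\Omega$, then $\eta_\en$ depends continuously on $\Omega$, tends to $\eta(0)$ as $\Omega\to0$, and tends to $\eta_{\max}$ as $\Omega\to\infty$.
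\end{proposition}

\begin{proof}
In the original time variable, the energy-optimal state of the rescaled structure is the minimizer $X_\Omega$ of $\|x\|^2+\Omega\calD(x)$ on $\calM$. These quadratic forms are uniformly coercive and norm-continuous in $\Omega\in[0,\infty)$, so $X_\Omega$ is continuous in $\Omega$. The state $X_0$ is the one that defines $\eta(0)$. Optimality of $X_\Omega$ and $\|X_0\|\leq\|X_\Omega\|$ imply $\calD(X_\Omega)\leq\calD(X_0)$. Finally, $\calD(X_\Omega)\leq\calD(x)+\|x\|^2/\Omega$ for every $x\in\calM$.
\end{proof}

This completes the proof of~\eqref{eq:constraints}. Note that the argument did not use the bound on the damping ratios.

\section{Active vibration damping of shear buildings}\label{sec:examples}

We now compute the tuning curve for one family of structures. Two choices of its parameters then yield the main results.

\subsection{One stiff mode and several soft modes}
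Fix $0<\zeta<1$, distinct numbers $\nu_1,\dots,\nu_k>0$, further numbers $\delta_j,c_j>0$, and a nonzero vector $\xi\in\R^k$. For small $\epsilon>0$, consider~\eqref{eq:modal} with $m=1$ and the $N=k+1$ modes
\begin{equation}\label{eq:family}
\begin{aligned}
&\omega_0=1,&&d_0=2\zeta,&&b_0=1,\\
&\omega_j=\epsilon\nu_j,&&d_j=2\epsilon^2\delta_j,&&b_j=\epsilon^2\delta_j\sqrt{2c_j}\qquad(1\leq j\leq k).
\end{aligned}
\end{equation}
The initial state has $v_j(0)=\xi_j$ for $j\geq1$, and its other entries are zero. All damping ratios are at most $\zeta$. Put $\gamma_j=\zeta\nu_j^2/\delta_j$. If all $\gamma_j=1$, the damping is stiffness-proportional, and by Lemma~\ref{lem:shear} the structure is a shear building.

It is convenient to use $\theta=1/(1+\mu)\in[0,1]$ in place of $\mu$. Define
\[
\sigma_j=\sqrt{1+c_j\theta},\qquad r_j=\frac{\sigma_j-1}{\sigma_j+1},\qquad
\chi=\frac1{2\pi}\int_\R\frac{2\zeta\dd\omega}{\mu|p_0(i\omega)|^2+1+\omega^2}.
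\]
As a function of $\theta$, $\chi$ is continuous, vanishes only at $\theta=0$, and equals $\zeta$ at $\theta=1$.

\begin{proposition}\label{prop:family}
As $\epsilon\to0$, the tuning curve of~\eqref{eq:family} satisfies
\begin{equation}\label{eq:curve}
|\xi|^2\,\eta(\mu)\longrightarrow\sum_{j=1}^k\xi_j^2\,r_j\Big(1+\frac{1-2\gamma_j\theta}{\sigma_j}\Big)-4\chi\Big(\sum_{j=1}^k\xi_j\sqrt{r_j}\Big)^2
\end{equation}
uniformly in $\mu\in[0,\infty]$.
\end{proposition}

\begin{proof}
Both sides are continuous in $\theta\in[0,1]$. It therefore suffices to let $\epsilon\to0$ along a sequence, with penalties in $(0,\infty)$ for which $\theta$ converges. Limits are evaluated at the limiting value of $\theta$. Constants $C$ do not depend on $\epsilon$ or $\mu$.

By~\eqref{eq:kalman}, $|g(i\omega)|^2=\Psi+\sum_{j\geq1}\Phi_j$, where
\[
\Psi=\mu+\frac{1+\omega^2}{|p_0(i\omega)|^2}\geq\frac1{1+\omega^2},\qquad
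\Phi_j=\frac{b_j^2(\omega^2+\omega_j^2)}{|p_j(i\omega)|^2}=\sum_{p_j(\lambda)=0}\frac{c_j\epsilon^4\delta_j^2}{|i\omega-\lambda|^2}.
\]
In particular, $\int_\R\Phi_j\dd\omega=O(\epsilon^2)$. Let $\lambda_j$ be the root of $p_j$ in the upper half-plane. Near it we use the variable $t$ given by $\omega=\operatorname{Im}\lambda_j+\epsilon^2\delta_jt$. For fixed $t$, we have $1/\Psi\to\theta$, $\Phi_j\to c_j/(1+t^2)$ and $\Phi_l\to0$ for $l\neq j$.

\emph{Step 1: the spectral factor.} Write $g=g_0g_1$ with
\[
\sqrt\theta\,g_0(s)=\frac{\sqrt{1-\theta}\,s^2+as+1}{p_0(s)},\qquad
a=\sqrt{\theta+(1-\theta)(4\zeta^2-2)+2\sqrt{1-\theta}}>0 .
\]
Then $|g_0(i\omega)|^2=\Psi$, and $\sqrt\theta\,g_0(s)\to1$ as $s\to0$, uniformly in $\theta$. The real rational function $g_1$ has no zeros or poles in the closed right half-plane, and $g_1(\infty)=1$. By the Schwarz integral formula,
\[
\log g_1(s)=\frac1\pi\int_0^\infty\frac{s}{(s-i\omega)(s+i\omega)}\log\Big(1+\sum_l\frac{\Phi_l}\Psi\Big)\dd\omega .
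\]
Take $s=-\bar\lambda_j$. Consider the window $|\omega-\operatorname{Im}\lambda_j|\leq\rho\epsilon$, where $2\rho>0$ is smaller than all $\nu_l$ and all distances between them. Outside the window, the kernel is bounded by $C\epsilon/(\epsilon^2+\omega^2)$ and the logarithm by $(1+\omega^2)\sum_l\Phi_l$. This part therefore contributes $O(\epsilon)$. Inside the window, the logarithm is at most $C/(1+t^2)$, we have $s-i\omega=\epsilon^2\delta_j(1-it)$, and $s/(s+i\omega)$ is bounded and tends to $\frac12$. By dominated convergence,
\[
\log g_1(-\bar\lambda_j)\longrightarrow\frac1{2\pi}\int_\R\frac1{1-it}\log\frac{\sigma_j^2+t^2}{1+t^2}\dd t=\log\frac{1+\sigma_j}2 .
\]
The last equality is the Schwarz formula for $(s+\sigma_j)/(s+1)$ at $s=1$.

\emph{Step 2: the term $\ell$.} For the stiff mode, $w_\lambda=0$. For the soft modes, $y_\lambda=b_j\xi_j\lambda/(2\lambda+d_j)$. Proposition~\ref{prop:formula} and Step~1 give
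\[
w_\lambda=\frac{b_j\xi_j}{2d_j\,g(-\lambda)}\longrightarrow\frac{\xi_j\sqrt{c_j\theta/2}}{1+\sigma_j}=\xi_j\sqrt{r_j/2}.
\]
We have $\ell=-\sum_{\lambda,\lambda'}\kappa_\lambda w_\lambda w_{\lambda'}/(\lambda+\lambda')$ and $\kappa_\lambda/d_j\to1$. The terms with $\lambda'\neq\bar\lambda$ are $O(\epsilon)$. Hence
\begin{equation}\label{eq:elllimit}
\ell\longrightarrow\sum_j\xi_j^2r_j,\qquad w(0)\longrightarrow\sum_j\xi_j\sqrt{2r_j}.
\end{equation}

\emph{Step 3: the term $\calD(\tilde x)$.} By Parseval's identity and $\hat u=-\hat w/g$,
\[
\calD(\tilde x)=\frac1{2\pi}\int_\R\varrho\,\Big|w(0)+\sum_\lambda\frac{\lambda w_\lambda}{i\omega-\lambda}\Big|^2\dd\omega,\qquad
\varrho=\frac1{|g(i\omega)|^2}\sum_{j=0}^k\frac{d_jb_j^2}{|p_j(i\omega)|^2}.
\]
Comparing the last sum termwise with $|g|^2$ shows
\[
\varrho\leq\max_{j\geq0}\frac{d_j}{\omega^2+\omega_j^2}\leq\frac C{1+\omega^2}.
\]
Expand the square in the integral. We have $\lambda w_\lambda=O(\epsilon)$, and the soft eigenvalues have mutual distances of order $\epsilon$ and real parts of order $\epsilon^2$. So every mixed term contributes $O(\epsilon\log(1/\epsilon))$. For fixed $\omega\neq0$, $\varrho$ tends to the integrand in the definition of $\chi$. Thus the term with $w(0)^2$ tends to $2\chi(\sum_j\xi_j\sqrt{r_j})^2$.

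In the variable $t$ of mode $j$,
\[
\frac{\nu_j^2}{\delta_j}\cdot\frac\varrho{1+t^2}\longrightarrow\frac{2\gamma_j\theta+c_j\theta/(1+t^2)}{\sigma_j^2+t^2}.
\]
By dominated convergence, the two diagonal terms of this mode add up to
\[
\frac{\nu_j^2|w_{\lambda_j}|^2}{\pi\delta_j}\int_\R\frac{\varrho\dd t}{1+t^2}\longrightarrow\frac{\xi_j^2r_j}2\Big(\frac{2\gamma_j\theta}{\sigma_j}+1-\frac1{\sigma_j}\Big).
\]
Inserting these limits and~\eqref{eq:elllimit} into~\eqref{eq:formula}, with $H(x^0)=|\xi|^2/2$, gives~\eqref{eq:curve}.
\end{proof}

The two terms of~\eqref{eq:curve} have different origins. The first describes the slow decay, during which the soft modes act independently. The second is a loss at the start. There, the forces requested by the soft modes add up with their signs, and applying the total force at once deforms the stiff mode quickly. This loss can exceed the initial energy by a factor proportional to the number of modes.

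\subsection{Worst-case energy supply}
Let $S(N,\zeta)$ be the supremum of $-\eta(\mu)$ over all Rayleigh-damped structures with $N$ degrees of freedom and damping ratios at most $\zeta$, all actuators, all initial states and all $\mu$. Let $S_\en(N,\zeta)$ be the corresponding supremum of $-\eta_\en$.

\begin{thm}\label{thm:sharp}
There is an absolute constant $C$ such that, for all $N\geq2$ and $0<\zeta\leq1/2$,
\[
\tfrac12\min\{N\zeta,(N\zeta)^2\}\leq S_\en(N,\zeta)\leq S(N,\zeta)\leq C\min\{N\zeta,(N\zeta)^2\}.
\]
If in addition $N\zeta\geq1$, then
\[
4(N-1)\zeta-1\leq S_\en(N,\zeta)\leq S(N,\zeta)\leq\frac{1+\zeta}{(1-\zeta)^2}\,4N\zeta-1 .
\]
The lower bounds already hold for shear buildings with one actuator.
\end{thm}

\begin{proof}
The inequality $S_\en\leq S$ follows from Proposition~\ref{prop:en}. The upper bounds follow from Theorem~\ref{thm:small} if $N\zeta<1/20$, and from Theorem~\ref{thm:large} otherwise.

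For the lower bounds, take~\eqref{eq:family} with $k=N-1$, $\gamma_j=1$, $\xi_j=k^{-1/2}$ and equal $c_j$. At $\mu=0$, the common value $r$ of the $r_j$ can be any number in $(0,1)$, and $1-1/\sigma_j=2r/(1+r)$. By~\eqref{eq:curve},
\[
-\eta(0)\longrightarrow4k\zeta r-\frac{2r^2}{1+r}.
\]
By Proposition~\ref{prop:en}, rescaling time brings $\eta_\en$ arbitrarily close to $\eta(0)$. Letting $r\to1$ gives the second lower bound. Letting $r\to\min\{1,k\zeta\}$ gives $S_\en\geq2\min\{k\zeta,(k\zeta)^2\}$, and the first lower bound follows from $k\geq N/2$.
\end{proof}

The assumption of Rayleigh damping cannot be weakened to modal damping. Indeed, take $k=1$ and $\theta=1$ in~\eqref{eq:curve}, fix $c_1$, and let $\gamma_1\to\infty$. The supplied fraction is then unbounded, although $N=2$ and both damping ratios are at most $\zeta$.

\subsection{Prescribed tuning curves}
By choosing the signs of the initial velocities, we can give the loss term in~\eqref{eq:curve} any shape. This shows that the list~\eqref{eq:constraints} is complete.

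\begin{thm}\label{thm:universal}
Let $f:[0,\infty]\to(-\infty,1]$ be continuous with $f(\infty)=0$, and let $f_\en\in[f(0),1]$. For all $0<\zeta<1$ and $\tau>0$ there are a shear building with one actuator in the ground storey, with stiffness-proportional damping and damping ratios at most $\zeta$, and an initial state with zero displacements, such that
\[
\sup_{\mu\in[0,\infty]}|\eta(\mu)-f(\mu)|<\tau\qquad\text{and}\qquad|\eta_\en-f_\en|<\tau .
\]
The same inequalities hold for the efficiencies of~\eqref{eq:LQ}, with $0<\mu<\infty$, and of~\eqref{eq:EN}, for every admissible set $\U$, all sufficiently large $T$ and all sufficiently small multiples of this initial state.
\end{thm}

\begin{proof}
The last assertion follows from the first by Proposition~\ref{prop:limit}. We may assume $\tau<1/6$, and it suffices to obtain errors of at most $4\tau$. We use~\eqref{eq:family} with all $\gamma_j=1$ and regard $f$ as a function of $\theta$, so that $f$ vanishes at $\theta=0$. For $c>0$, let $\sigma_c(\theta)$ and $r_c(\theta)$ be the functions $\sigma_j$ and $r_j$ for $c_j=c$, and set
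\[
F_c:=r_c\Big(1+\frac{1-2\theta}{\sigma_c}\Big).
\]

\emph{Step 1: a curve above $f$.} We have $F_c\geq0$ and $F_c(0)=0$. As $c\to\infty$, $F_c\to1$ uniformly on compact subsets of $(0,1]$. Hence there is $c_*$ such that $F_{c_*}\geq f-\tau$ on $[0,1]$ and $F_{c_*}(1)\geq1-\tau^2$. The function $h=\sqrt{\max\{F_{c_*}-f,0\}}$ is continuous, vanishes at $\theta=0$, and satisfies $|F_{c_*}-h^2-f|\leq\tau$.

\emph{Step 2: approximation of the loss.} We have $\sqrt{r_c(\theta)}=\sqrt{c\theta}\,\varphi(c\theta)$, where
\[
\varphi(t)=\frac1{1+\sqrt{1+t}}=\sum_{l\geq0}\binom{1/2}{l+1}t^l\qquad(|t|<1).
\]
None of these coefficients is zero. A signed measure on $[0,1]$ that annihilates $\varphi(c\,\cdot)$ for all $0<c<1$ therefore has vanishing moments and is zero. So these functions span a dense subspace of $C[0,1]$. The weight $\sqrt{\theta\chi}$ is continuous and positive on $(0,1]$, and $h$ is a uniform limit of continuous functions that vanish near $0$. Consequently, there are finitely many $\beta_i\in\R$ and $\tilde c_i>0$ with
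\[
\Big|4\chi\Big(\sum_i\beta_i\sqrt{r_{\tilde c_i}}\Big)^2-h^2\Big|\leq\tau\qquad\text{on }[0,1].
\]

\emph{Step 3: the structure.} Take two soft modes with $c_j=c_*$ and $\xi_j=\pm1/\sqrt2$. For each $i$, take $n$ further soft modes with $c_j=\tilde c_i$ and $\xi_j=\beta_i/n$. Let all $\nu_j$ be distinct. The first two modes cancel in $\sum_j\xi_j\sqrt{r_j}$, and the others contribute $\sum_i\beta_i\sqrt{r_{\tilde c_i}}$. Their share of $|\xi|^2$ is only $\sum_i\beta_i^2/n$. As $n\to\infty$, we therefore have $|\xi|\to1$, and the right-hand side of~\eqref{eq:curve} tends uniformly to
\[
F_{c_*}-4\chi\Big(\sum_i\beta_i\sqrt{r_{\tilde c_i}}\Big)^2 .
\]
Choosing first $n$ large, with $\sum_i\beta_i^2/n\leq\tau^2$, and then $\epsilon$ small, we obtain $|\eta-f|\leq3\tau$.

\emph{Step 4: the energy-optimal controller.} Split $x^0=x'+x''$, where $x'$ contains the velocities of the first two soft modes. Then $H(x')=\frac12$ and $H(x'')\leq\tau^2/2$. Apply Proposition~\ref{prop:family} to the same structure with the initial state $x'$. For small $\epsilon$, the efficiency at $\mu=0$ is at least $1-2\tau^2$, so the corresponding state has $\calD\leq\tau^2$. Adding the free motion from $x''$ gives an element of $\calM$ for $x^0$. Since $\calD^{1/2}$ is a seminorm, this element has
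\[
\calD\leq(\tau+\tau/\sqrt2)^2\leq6\tau^2H(x^0).
\]
Thus $\eta_{\max}\geq1-\tau$, and $f_\en$ lies within $3\tau$ of the interval $[\eta(0),\eta_{\max}]$. By Proposition~\ref{prop:en}, we can rescale time such that $|\eta_\en-f_\en|\leq4\tau$. This leaves the tuning curve and the damping ratios unchanged. Lemma~\ref{lem:shear} realizes the resulting system as a shear building.
\end{proof}

Three choices illustrate the result. With $f=0$ and $f_\en=1$, the energy-optimal controller withdraws almost all of the energy, and no regulator withdraws more than a negligible part. If $f(0)=f_\en=-100$ and $f(1)=1$, the regulator with $\mu=1$ is almost perfect, while the energy-optimal controller supplies about a hundred times the initial energy. Finally, $f$ may have any finite number of arbitrarily narrow peaks. The monotonicity observed in~\cite{SchaZell23} for the full Hamiltonian is therefore not a consequence of that state cost.

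\section{Conclusion and outlook}\label{sec:conclusion}

For the Hamiltonian as state cost, long horizons and small initial states, we have described all possible comparisons of the withdrawn energy of energy-optimal and linear-quadratic control, up to arbitrarily small errors. Energy-optimal control always performs at least as well as the regulator with vanishing penalty. Against a tuned regulator, its advantage can approach the whole initial energy, and its disadvantage can be arbitrarily large. For Rayleigh damping with damping ratios at most $\zeta\leq1/2$, the worst-case net supply of both controllers is governed by the product $N\zeta$.

Our buildings are extremal constructions. Their frequencies are widely spread, their soft modes are very weakly damped, and their damping coefficient is chosen together with the structure. Some such feature is needed for a large supply: by the second bound of Theorem~\ref{thm:large}, for $\zeta\leq1/2$ it requires $\zeta/\sqrt{\alpha_1\alpha_2}$ to be large. We have not determined which tuning curves occur for fixed positive Rayleigh coefficients, such as those of~\cite{SchaZell23}.

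The upper bounds cover neither overdamped modes nor initial states large enough to saturate the actuators for a substantial time. Both cases remain open, as does the sharp constant in Theorem~\ref{thm:sharp} for small $N\zeta$.

\end{document}
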